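# Locating the Worst-Case Price of Anarchy of Queueing Servers in Networked Computing Facilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A provider that lets users choose among edge and cloud servers needs to know the largest price of anarchy over all loads. Mancuso et al. proposed to evaluate it only at saturation and at the loads where the equilibrium activates a server. We show that this rule can be wrong by an arbitrarily large factor with two M/G/1 servers, and that it can fail even with M/M/1 servers. We then determine its accuracy. For any number of M/G/1 servers, with arbitrary capacities and path delays, the true worst case is less than $1+\sqrt\kappa/2$ times the value given by the rule, where $\kappa\ge1$ is an explicit index of service variability. No factor below $(1+\sqrt\kappa)/2$ is valid. The upper bound holds for all latencies that satisfy two curvature conditions, and gives the factor $3/2$ for M/M/c servers. Under the same conditions, $O(n\varepsilon^{-1}\log(2\kappa/\varepsilon))$ loads determine the worst case of $n$ servers within a factor $1+\varepsilon$. We also identify systems in which the original rule is exact.

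## I. Introduction

In the edge-cloud continuum, the latency of a computing task depends on both the distance of its server and the congestion there. When users choose servers selfishly, the loss with respect to a central optimum is measured by the price of anarchy (PoA) [2]. Since traffic varies over time, a provider is interested in the largest PoA over all loads.

Mancuso, Castagno, Badia, Sereno and Ajmone Marsan [1] studied this question for parallel servers with increasing convex latencies. Their Theorem 5 states that the PoA is convex between consecutive loads at which the equilibrium activates a server. Their Corollary 2 concludes that the worst case occurs at one of those loads or at saturation. We call this conclusion the *activation rule*.

The argument in [1] is informal, and both statements turn out to be false, even for the queues studied there. This paper replaces them with a nearly sharp guarantee. For M/G/1 servers with capacities $\mu_i$, path delays $d_i$ and service-time coefficients of variation $C_i$, the relevant parameter is
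$$\kappa=\max\Big\{1,\ \max_i\frac{1+C_i^2}{2(1+\mu_id_i)}\Big\}.\tag{1}$$

We make four contributions. First, we prove that the activation rule errs by a factor smaller than $1+\sqrt\kappa/2$, regardless of the number of servers (Theorem 1). The theorem covers a class of latencies defined by two curvature conditions. It includes M/M/c queues, for which $\kappa=1$. Second, for this class we give an algorithm that approximates the true worst case to any accuracy (Theorem 2).

Third, we prove that the rule is exact in several cases (Theorems 3 and 4). These include two classes of M/G/1 servers with $\kappa=1$, and M/M/1 systems in which a nearer server is never slower.

Finally, we show the limits of these results (Theorems 5–7). The factor in Theorem 1 is within an additive $1/2$ of the best possible for every $\kappa$. Exactness for two classes fails for every $\kappa>1$, and exactness for $\kappa=1$ fails with three classes.

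Section II reviews earlier work, and Section III contains the general analysis. Section IV treats specific latency models. Section V evaluates the rule in three adverse scenarios, and Section VI concludes.

## II. Related Work

Bell and Stidham [3] compared selfish and optimal allocation to parallel queues. For exponential servers without path delays, Haviv and Roughgarden [4] and Wu and Starobinski [5] bounded the PoA by the number of servers. The latter also computed its heavy-load value for more general queues. Doncel et al. [6] characterized the worst traffic for two server classes, again without path delays, and showed that it need not be heavy traffic.

For routing networks, O'Hare et al. [7] related the variation of the PoA with demand to changes in the routes used. The closest rigorous result to ours is due to Cominetti, Dose and Scarsini [8]. With affine costs, they prove that the PoA has no interior maximum between changes of the active network. Wang, Shao and Wu [9] extended this to demand vectors.

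Interior maxima are known to occur with other costs. An example in [8] uses two polynomials of different degrees. D'Ambrosio [10] gives one with quartic costs on a Wheatstone network and leaves parallel networks open, a case that Theorem 4 settles. These works do not bound how far an interior maximum can exceed the values at the activation points. To our knowledge, Theorem 1 is the first such bound for queues with path delays.

We take the model, the activation rule and the form of the saturation limit from [1]. We also use the standard fact that a convex function divided by a positive concave function is quasi-convex when the ratio is positive. Quasi-convex means that, on every interval, the function is at most the larger of its values at the two ends.

## III. General Analysis

### A. The optimum and the Nash equilibrium point (NEP)

There are $n$ servers. Server $i$ has capacity $\mu_i$ and a convex $C^2$ latency $\ell_i:[0,\mu_i)\to(0,\infty)$, which includes its path delay. We assume that $\ell_i'>0$ on $(0,\mu_i)$ and that $\ell_i(x)\to\infty$ as $x\to\mu_i$. Put
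$$a_i=\ell_i(0),\qquad h_i(x)=\ell_i(x)+x\ell_i'(x),\qquad M=\sum_i\mu_i.$$
Let $x_i(u)=\ell_i^{-1}(u)$ and $y_i(u)=h_i^{-1}(u)$ for $u\ge a_i$, and let both vanish for $u<a_i$.

As in [1], at offered load $0<\Lambda<M$ the NEP assigns $x_i(\alpha)$ to server $i$, and the optimum assigns $y_i(\gamma)$, where
$$\sum_i x_i(\alpha)=\Lambda=\sum_i y_i(\gamma).\tag{2}$$
Both $\alpha$ and $\gamma$ are continuous and increasing in $\Lambda$.

Let $U$ be the optimal mean latency. The total costs at the optimum and at the NEP are $J=\Lambda U$ and $E=\Lambda\alpha$. The multiplier $\gamma$ is the derivative of $J$. Since $h_i\ge\ell_i$,
$$U\le\alpha\le\gamma,\qquad U'=\frac{\gamma-U}{\Lambda}\ge0.\tag{3}$$

The PoA is $\eta=\alpha/U=E/J$. At $\Lambda=0$ we set $\alpha=\gamma=U=\min_i a_i$ by continuity. The *activation points* are the loads with $\alpha=a_i$ for some $i$. Let $\eta^{\sup}$ be the supremum of $\eta$ over all loads. Let $\eta^{\rm act}$ be its largest value at the activation points and in the limit $\Lambda\to M$. The activation rule asserts that $\eta^{\sup}=\eta^{\rm act}$.

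The activation points divide $[0,M]$ into *segments*. On a segment $[\Lambda_0,\Lambda_1]$, let $S$ be the set of servers used by the NEP in its interior, and put
$$a=\alpha(\Lambda_0)=\max_{i\in S}a_i,\qquad \alpha_1=\alpha(\Lambda_1),\qquad \sigma=\sum_{i\in S}\mu_i-\Lambda,\qquad z=\frac1\sigma .$$
On the last segment, $\alpha_1=\infty$. Every $j\notin S$ has $a_j\ge\alpha_1$. In the interior of a segment, $\alpha$ and $\eta$ are continuously differentiable and $\alpha'>0$.

### B. Properties

Let $g_i(x)=(\mu_i-x)\ell_i(x)$. For $\kappa\ge1$, we call the system **$\kappa$-regular** if, for every $i$,
$$g_i''\ge0,\qquad (xg_i)''\le2(\kappa-1)a_i .\tag{4}$$
Section IV verifies (4) for M/G/1 and M/M/c queues.

With $z_i=1/(\mu_i-x)$, every $C^2$ function $f$ satisfies
$$\frac{d^2f}{dz_i^2}=(\mu_i-x)^3\big((\mu_i-x)f\big)''.$$
Thus (4) says that $\ell_i$ is convex in $z_i$, and that $x\ell_i+Dx$ is concave in $z_i$ whenever $D\ge(\kappa-1)a_i$. We assume $\kappa$-regularity for the rest of this section.

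**Lemma 1.** *The limits $k_i=\lim_{x\to\mu_i}g_i(x)$ lie in $(0,\infty)$, and*
$$\eta(M):=\lim_{\Lambda\to M}\eta(\Lambda)=\frac{M\sum_i k_i}{\big(\sum_i\sqrt{k_i\mu_i}\big)^2}.\tag{5}$$

*Proof.* The limit $k_i$ exists by convexity and is finite by the second inequality in (4). It is positive because $g_i=\ell_i/z_i$ and $\ell_i$ is convex and increasing in $z_i$.

Let $\sigma=M-\Lambda\to0$. At the NEP, $\sigma\alpha=\sum_i g_i(x_i)\to\sum_i k_i$. Any allocation has spare capacities $e_i>0$ with sum $\sigma$, so its cost is $(1+o(1))\sum_i k_i\mu_i/e_i$, uniformly. By Cauchy–Schwarz, the minimum of this sum is $(\sum_i\sqrt{k_i\mu_i})^2/\sigma$. It is attained by a feasible allocation when $\sigma$ is small. ∎

The next lemma takes the place of piecewise convexity.

**Lemma 2.** *On a segment, let $D=(\kappa-1)a$. Then $\alpha$ is convex in $z$, hence also in $\Lambda$, and $J+D\Lambda$ is concave in $z$.*

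*Proof.* For $i\in S$, the quantity $z_i=1/(\mu_i-x_i(\alpha))$ is concave and increasing in $\alpha$. Moreover,
$$z=\Big(\sum_{S}1/z_i\Big)^{-1}=\min_\pi\sum_S\pi_i^2z_i,$$
where $\pi$ ranges over probability vectors. Hence $z$ is concave and increasing in $\alpha$, and its inverse is convex. Since $z$ is convex in $\Lambda$, so is $\alpha$.

For $i\in S$, (4) implies that $(h_i(x)+D)(\mu_i-x)^2$ is nonincreasing in $x$. Therefore $\sqrt{\gamma+D}\,(\mu_i-y_i(\gamma))$ is nonincreasing for $\gamma\ge a$. By (2),
$$\sigma\sqrt{\gamma+D}=\sum_{i\in S}\sqrt{\gamma+D}\,(\mu_i-y_i(\gamma))-\sum_{j\notin S}\sqrt{\gamma+D}\;y_j(\gamma).$$
This positive quantity is thus nonincreasing along the segment. Its square is $d(J+D\Lambda)/dz$. ∎

### C. Price of anarchy

Write $\lambda=\eta^{\rm act}\ge1$, and suppose that $\eta^{\sup}>\lambda$. By continuity, the supremum is attained at a load $\Lambda$ interior to a segment. In this subsection, functions without an argument are evaluated at that load. Put
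$$r=\frac\eta\lambda>1,\qquad \theta=\frac{\Lambda_1-\Lambda}{\sigma}\in(0,1].$$
The condition $\eta'=0$ can be written in two ways:
$$\alpha+\Lambda\alpha'=\eta\gamma,\qquad \Lambda\alpha'=\frac{\alpha(\gamma-U)}{U}.\tag{6}$$
In particular, $\gamma>U$. Comparing the peak with the right end of its segment will bound $\gamma$ from above. Comparing it with the left end will bound $\gamma$ from below.

**Lemma 3.** *At the peak, $\alpha_1-a\ge(1+\theta)(\alpha-a)$ and*
$$(\eta-\lambda)\gamma\le\theta(a+\lambda D).\tag{7}$$
*Consequently, $(r-1)\gamma\le\theta\kappa a$.*

*Proof.* Consider the tangent to $\alpha$, as a function of $z$, at the peak. It is increasing, and by convexity it is at most $a$ at the left end of the segment. Its value at $z=0$ is $\alpha-\sigma\alpha'$. Hence
$$\alpha-\sigma\alpha'\le a.\tag{8}$$

Take $0<\vartheta<\theta$, and let $\tilde\Lambda=\Lambda+\vartheta\sigma$ and $w=\vartheta\sigma/(1-\vartheta)$. From $\Lambda$ to $\tilde\Lambda$, the variable $z$ increases by $w/\sigma^2$. Lemma 2 and the identity $\vartheta\sigma=(1-\vartheta)w$ give
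$$\alpha(\tilde\Lambda)\ge\alpha+w\alpha',\qquad J(\tilde\Lambda)\le J+w(\gamma+\vartheta D).$$
By (8), the first inequality implies $\alpha(\tilde\Lambda)-\alpha\ge\vartheta(\alpha-a)$. Letting $\vartheta\uparrow\theta$ proves the first claim.

Using (6) and (8), we also obtain
$$E(\tilde\Lambda)\ge(\Lambda+\vartheta\sigma)(\alpha+w\alpha')
=E+w\big[\eta\gamma-\vartheta(\alpha-\sigma\alpha')\big]\ge E+w(\eta\gamma-\vartheta a).$$
Since $E=\eta J$, it follows that
$$\eta(\tilde\Lambda)\ge\min\Big\{\eta,\ \frac{\eta\gamma-\vartheta a}{\gamma+\vartheta D}\Big\}.$$
As $\vartheta\uparrow\theta$, the left side tends to $\eta(\Lambda_1)\le\lambda<\eta$. Thus $\eta\gamma-\theta a\le\lambda(\gamma+\theta D)$, which is (7). Dividing by $\lambda\ge1$ gives the last claim. ∎

**Lemma 4.** *At the peak, $\gamma>2(1+\theta)(r-1)a$.*

*Proof.* Divide all latencies by $a$, so that $a=1$. This changes neither the allocations nor $\eta$. We first show that
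$$\gamma(\xi)-1\ge(1+\theta)(\alpha(\xi)-1)\qquad(\Lambda_0<\xi\le\Lambda).\tag{9}$$
If $\gamma(\xi)>\alpha_1$, this follows from Lemma 3. Otherwise the optimum at load $\xi$ uses only servers in $S$, so some $i\in S$ has $y_i\ge x_i>0$. Convexity gives $x_i\ell_i'(x_i)\ge\ell_i(x_i)-a_i$. Hence
$$\gamma(\xi)=h_i(y_i)\ge h_i(x_i)\ge2\alpha(\xi)-1,$$
and (9) follows because $\theta\le1$.

Put $A=\alpha-1$. For $\xi\le\Lambda$ in the segment, we have $\alpha'(\xi)\le\alpha'$ and $U(\xi)\le U$. By (3) and (9),
$$\begin{aligned}
U-U(\Lambda_0)&\ge\frac1{\Lambda\alpha'}\int_{\Lambda_0}^{\Lambda}\big(\gamma(\xi)-U(\xi)\big)\alpha'(\xi)\,d\xi\\
&\ge\frac{A(1-U)+(1+\theta)A^2/2}{\Lambda\alpha'}.
\end{aligned}$$
Since $1/U(\Lambda_0)=\eta(\Lambda_0)\le\lambda$, we have $r\le\alpha\,U(\Lambda_0)/U$. Substituting the last estimate and the second identity in (6) yields
$$(r-1)(\gamma-U)\le A(\gamma-1)-(1+\theta)A^2/2.$$

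Now $U=\alpha/\eta\le(1+A)/r$. With $Y=\gamma-1/r>0$, we get
$$(r-1)Y\le AY-\frac{(1+\theta)A^2}{2}\le\frac{Y^2}{2(1+\theta)}.$$
Therefore $\gamma>Y\ge2(1+\theta)(r-1)$. ∎

**Theorem 1.** *Every $\kappa$-regular system satisfies*
$$\eta^{\rm act}\le\eta^{\sup}<\Big(1+\frac{\sqrt\kappa}{2}\Big)\eta^{\rm act}.$$
*If $\kappa=1$, then also $\eta^{\sup}<\eta^{\rm act}+1$.*

*Proof.* We may assume $\eta^{\sup}>\eta^{\rm act}$. Since $1+\theta\ge2\theta$, Lemmas 3 and 4 give
$$4\theta(r-1)^2a<(r-1)\gamma\le\theta\kappa a.$$
Hence $r<1+\sqrt\kappa/2$. If $\kappa=1$, then $D=0$, and (7) gives $\eta-\lambda\le a/\gamma<1$. ∎

### D. Computing the worst case

Lemma 3 shows that a peak well above $\eta^{\rm act}$ can occur only where $\alpha/a$ is bounded. This leads to the following algorithm.

- **Input:** A $\kappa$-regular system and $\varepsilon\in(0,1]$.
- **Step 1:** List the values $u=a_i(1+\varepsilon)^m$, for all servers $i$ and all integers $m\ge0$ with $(1+\varepsilon)^m\le\kappa/\varepsilon$.
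- **Step 2:** For each $u$, compute the load $\Lambda_u=\sum_jx_j(u)$.
- **Step 3:** Compute the optimum at each $\Lambda_u$ from (2), for instance with the algorithm of [1].
- **Output:** The largest of the ratios $u/U(\Lambda_u)$ and the limit (5), denoted $\eta^\varepsilon$.

**Theorem 2.** *For a $\kappa$-regular system, the algorithm evaluates $O(n\varepsilon^{-1}\log(2\kappa/\varepsilon))$ loads, and $\eta^\varepsilon\le\eta^{\sup}\le(1+\varepsilon)\eta^\varepsilon$.*

*Proof.* The count and the first inequality are immediate. The list includes the activation points, so $\eta^\varepsilon\ge\eta^{\rm act}$. It remains to consider a peak as in Section III-C.

If $\alpha>\kappa a/\varepsilon$, Lemma 3 and $\gamma\ge\alpha$ give $r-1<\varepsilon$. Otherwise some listed $u$ satisfies $u\le\alpha<(1+\varepsilon)u$. Then $\Lambda_u\le\Lambda$, and (3) gives $\eta\le(1+\varepsilon)u/U(\Lambda_u)$. ∎

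## IV. Special Cases

With **M/G/1 queues**, put $k_i=(1+C_i^2)/2$. The Pollaczek–Khinchine formula gives
$$\ell_i(x)=a_i+\frac{k_i}{\mu_i}\,\frac{x}{\mu_i-x}=b_i+\frac{k_i}{\mu_i-x},$$
where $a_i=d_i+1/\mu_i$ and $b_i=a_i-k_i/\mu_i$. Here $g_i''=0$ and $(xg_i)''=-2b_i$. The system is therefore $\kappa$-regular with $\kappa$ as in (1).

We have $\kappa=1$ exactly when all $b_i\ge0$. This holds whenever all $C_i\le1$, and in particular for M/M/1 and M/D/1 queues.

Put $\nu_i=\mu_i/k_i$. Servers with the same pair $(b_i,\nu_i)$ form a *class*.

**Theorem 3.** *For M/G/1 servers, $\eta$ is quasi-convex on every segment, and hence $\eta^{\sup}=\eta^{\rm act}$, in each of the following cases:*

*(a) $b_i<b_j$ implies $\nu_i\ge\nu_j$;*

*(b) there are at most two classes and $\kappa=1$.*

For M/M/1 servers, (a) says that a nearer server is never slower. It also covers identical M/G/1 servers at arbitrary distances, whatever their variability.

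*Proof.* Work in the interior of a segment. Let $T\supseteq S$ be the set of servers used at the optimum. For $i\in S$, put $s_i=1/(\alpha-b_i)$. For $i\in T$, put
$$q_i=\gamma-b_i,\qquad t_i=\sqrt{\nu_i/q_i},\qquad v_i=t_iq_i=\sqrt{\nu_iq_i}.$$
The spare capacity of server $i$ is $k_is_i$ at the NEP and $k_it_i$ at the optimum. Thus $\sigma=\sum_Sk_is_i$ and $y_i=k_it_i(v_i-1)$. Define
$$Q=\sum_Sk_is_i^2,\qquad R=\sum_Sk_is_i^3,\qquad W=\sum_T\frac{k_it_i}{q_i},\qquad Z=\sum_Tk_it_i^2,$$
$$P=\Lambda\gamma-J=\sum_Ty_i^2\ell_i'(y_i)=\sum_Tk_i(v_i-1)^2.$$
Differentiating (2) gives $\alpha'=1/Q$ and $\alpha''=2R/Q^3$. It also gives $\gamma'=2/W$, except at the finitely many loads where $T$ changes. By Cauchy–Schwarz,
$$\Lambda^2\le PZ,\qquad Q^2\le\sigma R.\tag{10}$$

Suppose that $v$ and $q$ are similarly ordered on $T$, meaning that $q_i>q_j$ implies $v_i\ge v_j$. Let $\tau=\sum_Tk_it_i\ge\sigma$. Chebyshev's sum inequality for $v_i$ and $1/q_i$, with weights $k_it_i$, gives $W(\Lambda+\tau)\ge\tau Z$. Together with (10), this yields
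$$WP\,(1+\Lambda/\sigma)\ge\Lambda^2.\tag{11}$$

**Case (a).** The hypothesis makes $v$ and $q$ similarly ordered, so (11) holds. The function $dU/dz=\sigma^2P/\Lambda^2$ is continuous. Since $P'=2\Lambda/W$, its logarithmic derivative in $\Lambda$ is
$$-\frac2\sigma+\frac{2\Lambda}{WP}-\frac2\Lambda\le0.$$
Thus $U$ is concave in $z$. As $\alpha$ is convex in $z$, their ratio is quasi-convex.

**Case (b).** By (a), we may assume that there are two classes, with $0\le b_1<b_2$. Let $k_1,k_2$ now denote the sums of the $k_i$ over each class.

A failure of quasi-convexity would produce an interior local maximum with $\eta>1$. At such a point $T$ contains both classes, since otherwise the optimum and the NEP coincide. Hence $\eta$ is twice differentiable there, and it suffices to show $\eta''>0$.

Put $\delta=\Lambda/Q$. The condition $\eta'=0$ gives $\eta\gamma=\alpha+\delta$ and $\eta PQ=\Lambda^2$. It also gives $J\eta''=E''-\eta\gamma'$, so we must prove
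$$W(1+\delta R/Q)>\eta Q.\tag{12}$$

Let $f_i=s_i/(1+\delta s_i)$ for $i\in S$. Since $b_i\ge0$, we have $\eta q_i=\alpha+\delta-\eta b_i\le1/f_i$. Therefore $W\ge\eta\sum_Sk_it_if_i$. By Cauchy–Schwarz, $(Q+\delta R)\sum_Sk_is_if_i\ge Q^2$. Consequently, (12) holds whenever
$$\sum_Sk_i(t_i-s_i)f_i>0.\tag{13}$$

If $S$ is a single class, then $t_i>s_i$ on $S$, and (13) holds. Otherwise $s_1<s_2$ and $f_1<f_2$. Put
$$\omega=k_1(t_1-s_1)=k_2(s_2-t_2),$$
which is nonzero because $\eta>1$. If $\omega<0$, then (13) holds again.

If $\omega>0$, use $Z\ge\Lambda^2/P=\eta Q>Q$ and
$$Z-Q=\omega(t_1+s_1-t_2-s_2).$$
These force $t_1>t_2$. Since $q_1>q_2$, we get $v_1>v_2$, so (11) applies. The second inequality in (10) is strict because $s_1\ne s_2$, so $\delta R/Q>\Lambda/\sigma$. Hence $W(1+\delta R/Q)>\Lambda^2/P=\eta Q$. ∎

With **M/M/c queues**, a server has $c$ processors with total capacity $\mu$. Its latency is
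$$\ell(x)=d+\frac c\mu+\frac{\Pi(\rho)}{\mu-x},\qquad \rho=\frac x\mu,$$
where $\Pi$ is Erlang's delay probability. Lee and Cohen [11] proved that, for fixed $c$, $\Pi$ is convex on $0<\rho<1$.

**Lemma 5.** *For every $c\ge1$ and $d\ge0$, this latency satisfies (4) with $\kappa=1$.*

*Proof.* The first condition is the convexity of $\Pi$. For the second, we must show that $x\ell(x)$ is concave in $1/(1-\rho)$.

The unnormalized stationary weights of the queue sum to
$$\frac1{1-\rho}\sum_{j<c}\Big(1-\frac jc\Big)\frac{(c\rho)^j}{j!}.$$
Let $N\in\{0,\dots,c-1\}$ have probabilities proportional to these summands. Denote its mean by $m$ and its central moments by $m_2,m_3$. Logarithmic differentiation and Little's law give
$$x\ell(x)=d\mu\rho+\frac{\rho}{1-\rho}+m,\qquad \rho m'=m_2,\qquad \rho^2m''=m_3-m_2.$$
Now $m$ is nondecreasing in $\rho$, and $\rho$ is concave in $1/(1-\rho)$. It therefore suffices to prove $m_3\le m_2$. We may assume $m_3>0$.

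The function $\varphi(j)=c\rho\,(1-1/(c-j))$ is decreasing and concave on $\{0,\dots,c-1\}$. For every $f$, we have $\mathbb E[Nf(N)]=\mathbb E[\varphi(N)f(N+1)]$. Taking $f(j)=1$, $j-m$ and $(j-m)^2$ gives
$$m_3-m_2=\mathbb E[\varphi(N)\psi(N)]+(1+m_3/m_2)\operatorname{Cov}(\varphi(N),N),$$
where $\psi(j)=(j-m)^2-(m_3/m_2)(j-m)-m_2$. The covariance is nonpositive because $\varphi$ decreases.

The quadratic $\psi$ has two real roots, and $\psi(N)$ is orthogonal to $1$ and $N$. Extend $\varphi$ concavely to $\mathbb R$, and subtract the affine function that agrees with it at those roots. The difference times $\psi$ is everywhere nonpositive. Hence $\mathbb E[\varphi(N)\psi(N)]\le0$, and $m_3\le m_2$. ∎

**Corollary 1.** *For any mixture of M/M/c servers and M/G/1 servers with $C_i\le1$, at arbitrary distances,*
$$\eta^{\sup}<\min\{\tfrac32\eta^{\rm act},\ \eta^{\rm act}+1\}.$$

With **power-law latencies**, there are no capacity limits and the last segment is unbounded. The variable $\Lambda^p$ plays the role of $z$.

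**Theorem 4.** *Let $\ell_i(x)=a_i+c_ix^p$ on $[0,\infty)$, with $a_i,c_i>0$ and a common exponent $p\ge1$. Then, for parallel servers, $\eta$ is quasi-convex on every segment.*

*Proof.* Put $\zeta=\Lambda^p$. The optimal latency is
$$U=\min_\pi\sum_i\big(a_i\pi_i+c_i\pi_i^{p+1}\zeta\big),$$
with $\pi$ ranging over probability vectors, so it is concave in $\zeta$. On a segment,
$$\zeta=\Big(\sum_S\big((\alpha-a_i)/c_i\big)^{1/p}\Big)^p.$$
By the reverse Minkowski inequality, this is concave and increasing in $\alpha$. Hence $\alpha$ is convex in $\zeta$, and $\alpha/U$ is quasi-convex. ∎

## V. Performance Evaluation

We now evaluate the activation rule analytically in three scenarios. All of them use the queueing models of [1] and satisfy its assumptions.

**Scenario 1: Two servers with different variance.**

**Theorem 5.** *With two M/G/1 servers of equal capacity and zero path delay, $\eta^{\sup}$ can be arbitrarily large while $\eta^{\rm act}<2$.*

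*Proof.* Take $\mu_1=\mu_2=1$, $k_1=1$ and $k_2=j^3$, with $j\ge4$. Both servers are activated at $\Lambda=0$. By (5),
$$\eta^{\rm act}=\frac{2(1+j^3)}{(1+j^{3/2})^2}<2.$$

The NEP has $\alpha=1+j^2$ at the load
$$\Lambda=\frac{j^2}{1+j^2}+\frac1{1+j}\in[1,\,1+1/j].$$
At this load, assign $1-1/j$ to the first server. The second then receives at most $2/j$, so $J\le2+j+8j\le10j$. Since $E\ge j^2$, we obtain $\eta(\Lambda)\ge j/10$. ∎

This system has a single segment, so it refutes both Theorem 5 and Corollary 2 of [1]. The large PoA occurs at about half of the total capacity.

**Scenario 2: Many edge servers and one cloud server.**

**Theorem 6.** *For every $\kappa\ge1$, the supremum of $\eta^{\sup}/\eta^{\rm act}$ over M/G/1 systems with index (1) equal to $\kappa$ is at least $(1+\sqrt\kappa)/2$. Two classes with a common coefficient of variation suffice.*

*Proof.* Give every server $k_i=\kappa$. Take $j\ge2$ edge servers with capacity $1$ and delay $0$. Add one cloud server with capacity $wj$ and delay $1/w$, where $w\ge2$. The index (1) equals $\kappa$. Fix $w$ and let $j\to\infty$.

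The cloud server is activated at $\Lambda=0$. The edge servers are activated at $\alpha=1$, where $\eta\le w$ because $U\ge1/w$. By (5), $\eta(M)\to w+1$. Hence $\eta^{\rm act}\to w+1$.

Put $\rho=1/(1+\sqrt\kappa)$ and $\Lambda=(w+\rho)j$. At the NEP, each edge server carries more than $\rho$. Thus
$$\alpha>1+\frac{\kappa\rho}{1-\rho}=1+\sqrt\kappa.$$
For large $j$, it is feasible to assign $wj-\sqrt j$ to the cloud and $\rho+j^{-1/2}$ to each edge server. The cost of this allocation, divided by $j$, tends to $1+\rho(1+\sqrt\kappa)=2$. Therefore
$$\liminf_{j\to\infty}\frac{\eta^{\sup}}{\eta^{\rm act}}\ge\frac{w+\rho}{w+1}\cdot\frac{1+\sqrt\kappa}{2}.$$
Letting $w\to\infty$ completes the proof. ∎

**Scenario 3: Three classes of M/M/1 servers.**

**Theorem 7.** *There are systems of M/M/1 servers with three classes in which $\eta^{\sup}>\eta^{\rm act}$.*

*Proof.* For large $j$, use the following servers, with $d_*$ to be chosen.

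| Number | Capacity | Path delay |
|---|---|---|
| $j$ | $1$ | $0$ |
| $1$ | $j$ | $d_*$ |
| $j$ | $1/j$ | $1/2$ |

Here $n=M=2j+1$. With $K=(\sum_i\sqrt{\mu_i})^2=(j+2\sqrt j)^2$, formula (5) gives $\eta(M)=n^2/K\to4$. Choose $d_*$ to solve the linear equation
$$\sum_id_i-n-\eta(M)\Big(\sum_i\mu_id_i-n\Big)=\frac14.\tag{14}$$
Since $\sum_id_i=j/2+d_*$ and $\sum_i\mu_id_i=jd_*+1/2$, we have $d_*\to13/8$. For large $j$, the classes are activated in the order listed. At the first two activation points, $\eta\le\alpha<2<\eta(M)$.

On the last segment, let $s_i=1/(\alpha-d_i)$ and $t_i=\sqrt{\mu_i/(\gamma-d_i)}$ be the spare capacities at the NEP and at the optimum. Each family sums to $\sigma$. Put $\bar d=\sum_id_i/n$ and $\hat d=\sum_id_is_i/\sigma$. From $\sum_is_i(\alpha-d_i)=n$ we get $\alpha=n/\sigma+\hat d$. Hence
$$E=\frac{n^2}\sigma-n+\Lambda\hat d,\qquad J=\sum_i\mu_id_i-n+\sum_i\frac{\mu_i}{t_i}-\sum_id_it_i.$$
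We study the sign of $H=E-\eta(M)J$ at both ends of this segment.

*Near saturation.* Fix $j$ and let $\sigma\to0$. Spare capacities proportional to $\sqrt{\mu_i}$ are then feasible, so $J\le\sum_i\mu_id_i-n+K/\sigma$. By (14),
$$H\ge\tfrac14+\Lambda\hat d-n\bar d.$$
The right side tends to $1/4$, because $\hat d\to\bar d$ and $\Lambda\to n$. Thus $\eta^{\sup}>\eta(M)$.

*At the last activation point.* Cauchy–Schwarz gives $\sum_i\mu_i/t_i\ge K/\sigma$, so
$$H\le\frac14+n(\hat d-\bar d)-\sum_id_is_i+\eta(M)\sum_id_it_i.\tag{15}$$
Here $\alpha=j+1/2$. As $j\to\infty$, we have $\sigma\to2$, $\bar d\to1/4$ and $\sum_id_is_i\to1/2$. The identity $s_i-1/\alpha=d_is_i/\alpha$ gives
$$n(\hat d-\bar d)=\frac{n}{\sigma\alpha}\sum_id_is_i(d_i-\bar d)\to\frac18.$$
The first class has total spare capacity $j/\sqrt\gamma\le\sigma$ at the optimum. Hence $\gamma\ge j^2/9$ for large $j$, and $\sum_id_it_i=O(j^{-1/2})$.

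The right side of (15) therefore tends to $\frac14+\frac18-\frac12<0$. For large $j$, the PoA at every activation point is below $\eta(M)$, so $\eta^{\rm act}=\eta(M)<\eta^{\sup}$. ∎

## VI. Conclusions

The PoA of parallel queues need not be piecewise convex, and its maximum can lie strictly inside a segment. For $\kappa$-regular systems, the activation points and saturation still determine the worst case up to a factor that depends only on $\kappa$. For M/G/1 servers, the best such factor lies between $(1+\sqrt\kappa)/2$ and $1+\sqrt\kappa/2$. A short list of additional loads gives any desired accuracy.

We have not determined the exact factor within this interval of length $1/2$. For M/M/1 servers, our results show that it is greater than $1$ and at most $3/2$.
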